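\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Maintenance Policies for a Compound Poisson Shock Model with an Unknown Rate of Destructive Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A structure that deteriorates by shocks can be maintained optimally if it is permanently monitored and the law of the shocks is known. However, monitoring the structure cannot estimate the rate $\kappa$ of shocks that destroy it even when intact, since the first of them ends its life. This paper determines how much is lost by not knowing $\kappa$ in the impulse control model of Junca and S\'anchez-Silva. Failure is final, the system starts new and all other data are known. Let $Q$ be the best factor within which a single, possibly randomized, policy can approach the optimal expected profit for all $\kappa\geq0$. For every shock distribution we express $Q$ through the usual value functions, up to factors that depend only on the cost function. For fixed benefit and cost functions, the worst case of $Q$ has order $\log H/\log\log H$, where $H$ bounds the ratio of the known shock intensity to the discount rate. The leading constant is $1$ if it is never more expensive to reach a given level from a better state. The main ingredient of our policies is the usual intervention rule, applied with a discount rate that declines with age.
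\end{abstract}

\section{Introduction}

Bridges and other long-lived structures accumulate damage from earthquakes, storms and impacts. Junca and S\'anchez-Silva \cite{JS} describe this damage by a compound Poisson process and choose the times and sizes of repairs so as to maximize the discounted profit earned before failure. They characterize the value function by a quasi-variational inequality, which yields a rule that depends only on the monitored state. Junca \cite{J} adds progressive deterioration. In both papers the law of the shocks is given.

In practice this law must be estimated. Maintenance with unknown degradation parameters has been studied for components that are replaced many times; see, for instance, \cite{V,Mo}. A structure with a single life poses a different problem. Let $\kappa$ be the rate of \emph{destructive} shocks, those at least as large as its full capacity. Conditionally on survival, the monitoring record has the same law for every $\kappa$, a selection effect of the kind discussed in \cite{CSB}. Yet the right policy depends on $\kappa$, since costly precautions against ordinary shocks pay only if destructive ones are rare. We therefore ask: \emph{what fraction of the optimal profit can be guaranteed with no knowledge of $\kappa$?}

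It is classical that an exogenous hazard adds to the discount rate \cite{Y}, and that averaging over an uncertain rate produces a declining one \cite{So,W}. Decision processes with weighted discount factors are treated in \cite{FS}, and minimax regret over discount rates is computed for a climate model in \cite{DMS}. The closest work that we know is that of Balseiro, Kroer and Kumar \cite{BKK}, who allocate a fixed budget over an unknown horizon in a window $[\tau_1,\tau_2]$. They obtain the asymptotic factor $1+\log(\tau_2/\tau_1)$, prove it optimal up to lower-order logarithmic factors, and show that committing to a guessed horizon can lose a power of $\tau_2/\tau_1$. We use their idea of spreading consumption over time scales. The maintenance model, however, has no prescribed budget, its rewards have both signs, and its state is controlled.

This paper shows that the probability of survival acts as the budget. The same value functions describe both how much profit it can buy and how to buy it. We obtain two results on the best factor $Q$ that a randomized policy can guarantee for a new system.
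\begin{enumerate}
\item For every instance, $Q$ agrees with an explicit index computed from the value functions, up to factors that depend only on the cost function (Theorem \ref{instance}).
\item For any fixed benefit and cost functions, the largest $Q$ over models with shock intensity at most $H$ times the discount rate lies between $1-o(1)$ and $\Lambda+o(1)$ times $\log H/\log\log H$ (Theorem \ref{worst}). Here $\Lambda$ depends only on the cost. It equals $1$ if the cost is a nondecreasing function of the repair size alone, and also for the costs of \cite{J}.
\end{enumerate}
We know of no earlier bound for this model beyond the factor $1+H$ obtained by never repairing.

The model is described in section II and the basic estimates are collected in section III. Section IV constructs the policies and section V proves the two theorems. An example is solved in section VI, and section VII concludes. Two lemmas are proved in the Appendix.

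\section{Impulse Control Model}

The state $R_t$ of the system lies in $[0,O]$, where $O$ is the state of a new system. Ordinary shocks arrive according to a Poisson process of intensity $\lambda>0$. They lower the state by independent amounts with distribution $F$ on $(0,\infty)$. When a shock takes the state to $0$ or below, the system fails and remains at $0$, with no further interventions.

A \emph{policy} $\nu=\{(\tau_i,\zeta_i)\}$ consists of stopping times $\tau_1\leq\tau_2\leq\dots\leq\infty$ tending to infinity and of repair sizes $\zeta_i\in[0,O-r_i]$ known at time $\tau_i$. Here $r_i$ is the state just before the $i$th intervention. As in \cite{J}, an intervention may immediately follow a shock that the system has survived. A policy may also use an independent random variable drawn at time $0$.

The benefit rate $G$ is continuous and nondecreasing, with $G(0)=0$ and $g=G(O)>0$. The cost $C(r,\zeta)$ is continuous and positive on $\{r,\zeta\geq0,\ r+\zeta\leq O\}$. The further assumptions of \cite{JS}, that $G$ is concave and $C$ is increasing, are not needed. We put
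\[
c=\min C,\qquad \bar c=\max C,\qquad
\Lambda=\max_{0\leq r\leq r'\leq y\leq O}\frac{C(r',y-r')}{C(r,y-r)}\in[1,\bar c/c].
\]
Thus $\Lambda=1$ means that reaching a given level is never more expensive from a better state.

For a policy and an initial state $r$, let $p(t)$ be the probability that the system is alive at time $t$, and let
\[
\Pi(t)=\E\left[\int_0^tG(R_u)du-\sum_{\tau_i\leq t}C(r_i,\zeta_i)\right]
\]
be its \emph{profit curve}. The function $p$ is continuous. The expected profit at discount rate $\gamma$ and the value function are
\begin{equation}\label{laplace}
J_\gamma(r,\nu)=\int_0^\infty\gamma e^{-\gamma t}\Pi(t)dt,\qquad V_\gamma(r)=\sup_\nu J_\gamma(r,\nu).
\end{equation}
Policies with $\Pi(t)=-\infty$ for some $t$ are discarded. We write $J_\gamma(\nu)=J_\gamma(O,\nu)$. The profit curve and the expected profit of a new system that is never repaired are denoted by $\Pi_0$ and $U_\gamma$.

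Now let $\delta>0$ be the owner's discount rate, and add an independent Poisson stream of shocks of size at least $O$, with rate $\kappa$. Until the first of them a policy observes only ordinary shocks, and afterwards it earns and pays nothing. A payment at time $t$ is therefore weighted by $e^{-\delta t}e^{-\kappa t}$, and the expected profit is $J_{\delta+\kappa}(\nu)$. An owner who knew $\kappa$ could earn $V_{\delta+\kappa}(O)$.

\begin{definition}
The \emph{price} of not knowing $\kappa$ is the infimum $Q$ of the numbers $q\geq1$ for which some policy $\nu$ satisfies
\[
J_\gamma(\nu)\geq V_\gamma(O)/q\qquad\text{for all }\gamma\geq\delta.
\]
\end{definition}

The same number measures the price of serving all discount rates $\gamma\geq\delta$ with one policy.

\section{Preliminaries}

For a bounded Borel function $f$ with $f(0)=0$, the generator and the intervention operator are
\[
\A f(r)=\lambda\int_{(0,r)}f(r-s)dF(s)-\lambda f(r),\quad
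\M f(r)=\sup_{r\leq y\leq O}\{f(y)-C(r,y-r)\}.
\]
Call $\Delta_i=f(r_i)-f(r_i+\zeta_i)+C(r_i,\zeta_i)$ the \emph{slack} of the $i$th intervention. Dynkin's formula gives
\begin{align}
\Pi(t)-\Pi(s)={}&\E f(R_s)-\E f(R_t)\notag\\
&+\E\int_s^t(G+\A f)(R_u)du-\E\sum_{s<\tau_i\leq t}\Delta_i.\label{dynkin}
\end{align}
We may replace $s$ by $s-$ to include the interventions at time $s$, with $\Pi(0-)=0$. We may also replace $t$ by a bounded stopping time.

Call $f$ a \emph{$\gamma$-supersolution} if $f\geq\M f$ and $\gamma f-\A f\geq G$ on $(0,O]$. Taking $s=0-$ in \eqref{dynkin} and using \eqref{laplace} shows that $V_\gamma\leq f$ in that case. As in \cite[Theorems 4.1 and 4.2]{JS}, $V_\gamma$ is a bounded Borel solution of
\begin{equation}\label{qvi}
\min\{\gamma V_\gamma-\A V_\gamma-G,\ V_\gamma-\M V_\gamma\}=0\quad\text{on }(0,O].
\end{equation}
The Appendix recalls why this holds under our assumptions. We will use two constructions.

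\paragraph*{The $\eta$-rule.} Fix a rate $\eta>0$ and a tolerance $\xi\in(0,c)$. Outside the region $\{V_\eta=\M V_\eta\}$ the rule does nothing. Inside it, the rule makes interventions of small slack for $f=V_\eta$ until the state leaves the region. An intervention with slack at most $c/2$ raises $V_\eta$ by at least $c/2$, so the number made at one instant is bounded. Hence their total slack can be kept below $\xi$. The rule can be made Borel by choosing its targets from a countable set over which the graph of $V_\eta$ is dense.

If the rule is followed during $[s,t]$ and $m(u)=\E V_\eta(R_u)$, then \eqref{dynkin} and \eqref{qvi} give
\begin{equation}\label{rule}
\Pi(t)-\Pi(s-)\geq m(s-)-m(t)+\eta\int_s^tm(u)du-\xi\lambda(t-s)-\xi.
\end{equation}
The last $\xi$ can be omitted if no intervention is made at time $s$.

\paragraph*{The shadow of a policy.} This coupling is taken from the proof of \cite[Proposition 3.3]{J}. Consider an auxiliary system that starts at any $r\in(0,O]$ and follows a given policy. Its \emph{shadow} starts at $O$ and receives the same shocks. It does nothing until the time $\sigma$ of the first intervention that lifts the auxiliary system strictly above it. It is then repaired to the same level, and copies the auxiliary system afterwards. The shadow is never below the auxiliary system, so its benefits are at least as large. Its first intervention costs at most $\bar c$, and at most $\Lambda$ times the intervention that triggered it.

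\medskip
All our results are expressed through the functions
\[
w(\gamma)=\sup_{0<r\leq O}V_\gamma(r),\qquad \rho(\gamma)=\gamma w(\gamma).
\]
The first is the value of the system in its best state, and the second is the equivalent constant income. If $\Lambda=1$, the shadow shows that $w(\gamma)=V_\gamma(O)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{basic}
The following hold for all $\gamma>0$.
\begin{enumerate}
\item[(a)] $|V_\gamma(r)-V_\gamma(O)|\leq\bar c$ for $r\in(0,O]$. Hence $w(\gamma)-2\bar c\leq V_\gamma\leq w(\gamma)$ on $(0,O]$.
\item[(b)] $w$ is nonincreasing, $\rho$ is nondecreasing, and both are continuous.
\item[(c)] $g/(\lambda+\gamma)\leq U_\gamma\leq w(\gamma)\leq g/\gamma$, and $U_\gamma\geq\min\{w(\gamma),c\}$.
\end{enumerate}
\end{lemma}

By (a), a valuable system has almost the same value in all its living states. As a consequence, any profit beyond the income $\rho(\eta)$ must be paid for with probability of failure.

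\begin{lemma}\label{budget}
Let $W,\beta\geq0$ and let $f$ be Borel with $f(0)=0$. Suppose that $f\geq\M f$, $G+\A f\leq\beta$ and $W-2\bar c\leq f\leq W$ on $(0,O]$. Then every policy satisfies, for $0\leq s\leq t$,
\begin{equation}\label{budgeteq}
\Pi(t)-\Pi(s)\leq W\,(p(s)-p(t))+\beta(t-s)+2\bar c.
\end{equation}
In particular, this holds with $W=w(\eta)$ and $\beta=\rho(\eta)$ for every $\eta>0$.
\end{lemma}

\begin{proof}
In \eqref{dynkin} we have $\Delta_i\geq0$, $\E f(R_s)\leq Wp(s)$ and $\E f(R_t)\geq Wp(t)-2\bar c$. For the last statement take $f=V_\eta$.
\end{proof}

\section{Maintenance policy with a declining discount rate}

For $0<\epsilon\leq1/5$ we write
\[
J^\epsilon_\gamma(\nu)=J_\gamma(\nu)+(\Lambda-1+\epsilon)U_\gamma.
\]
Note that $J^\epsilon_\gamma(\nu)/(\Lambda+\epsilon)$ is the expected profit of a lottery between $\nu$ and never repairing. Since $\gamma U_\gamma\geq g\delta/(\lambda+\delta)$ for $\gamma\geq\delta$, we can and do take the tolerance $\xi$ so small that
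\begin{equation}\label{tol}
2\Lambda\xi\lambda/\gamma\leq\epsilon U_\gamma\qquad\text{for all }\gamma\geq\delta.
\end{equation}
We begin with the performance of a single rule at other discount rates.

\begin{lemma}\label{single}
For every $\eta>0$ there is a policy $\nu$ with $J^\epsilon_\gamma(\nu)\geq0$ for all $\gamma\geq\delta$, and $J^\epsilon_\gamma(\nu)\geq w(\eta)/2$ for $\delta\leq\gamma\leq\eta$.
\end{lemma}

\begin{proof}
Take $\xi\leq w(\eta)/2$ and a state $r^*$ with $V_\eta(r^*)\geq w(\eta)-\xi$. As $\xi<c$, this state is outside the intervention region. Start an auxiliary system at $r^*$ and apply the $\eta$-rule. Let $R$, $p$, $m$ and $\Pi^*$ refer to this system, and let $\nu$ be its shadow, with profit curve $\Pi$.

The auxiliary state does not move before the first shock. Hence, for every stopping time $T\leq t$,
\begin{equation}\label{start}
V_\eta(r^*)-\E V_\eta(R_T)\geq w(\eta)P(R_T=0)-\xi\lambda t.
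\end{equation}
By \eqref{dynkin} and \eqref{start}, the expected auxiliary profit on $[0,\sigma\wedge t]$ is at least $-2\xi\lambda t$. The expected benefits on that interval are at most $\Pi_0(t)$, so the expected costs are at most $\Pi_0(t)+2\xi\lambda t$. When $\sigma\leq t$, these costs include the intervention that triggers the first repair of the shadow. Therefore
\begin{equation}\label{shadow}
\Pi(t)\geq\Pi^*(t)-(\Lambda-1)\big(\Pi_0(t)+2\xi\lambda t\big).
\end{equation}
Moreover, by \eqref{rule} and \eqref{start},
\begin{align}
\Pi^*(t)&\geq V_\eta(r^*)-m(t)+\eta\int_0^tm(u)du-\xi\lambda t\label{first1}\\
&\geq w(\eta)(1-p(t))+\eta\int_0^tm(u)du-2\xi\lambda t.\label{first2}
\end{align}
We integrate against $\gamma e^{-\gamma t}dt$ and use \eqref{tol} and \eqref{shadow}. Then \eqref{first2} gives $J^\epsilon_\gamma(\nu)\geq0$, while \eqref{first1} gives
\[
J^\epsilon_\gamma(\nu)\geq V_\eta(r^*)+(\eta-\gamma)\int_0^\infty e^{-\gamma t}m(t)dt.
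\]
This is at least $w(\eta)/2$ if $\gamma\leq\eta$.
\end{proof}

Inequality \eqref{first2} is a near converse of Lemma \ref{budget}. Roughly speaking, the $\eta$-rule earns an amount $a$ while using at most $a/w(\eta)$ of the probability of survival. We can thus apply several rules in succession, each until it has earned a prescribed amount, provided that these probabilities add up to at most one. This is the idea behind the following theorem.

\begin{theorem}\label{schedule}
Let $0<\epsilon\leq1/5$, $\eta_1\geq\dots\geq\eta_n>0$ and $a_1,\dots,a_n\geq5\bar c/\epsilon$, and suppose that $\sum_ia_i/w(\eta_i)\leq1$. Then there is a policy $\nu$ such that, for all $\gamma\geq\delta$ and all $i$,
\[
J^\epsilon_\gamma(\nu)\geq(1-3\epsilon)\left(\frac1{a_i}+\frac{\gamma}{\epsilon\rho(\eta_i)}\right)^{-1}.
\]
\end{theorem}

\begin{proof}
Start an auxiliary system at a state $r^*$ with $V_{\eta_1}(r^*)\geq w(\eta_1)-\xi$. It follows the $\eta_i$-rule during the phase $[t_{i-1},t_i)$, where $t_0=0$, and it is not repaired from time $t_n$ on. Let $p$ be its survival function. Put $B(0)=0$ and, during the $i$th phase,
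\[
B(t)=B(t_{i-1})+w(\eta_i)\big(p(t_{i-1})-p(t)\big)+\rho(\eta_i)\int_{t_{i-1}}^tp(u)du.
\]
The deterministic time $t_i$ is defined as the first at which $B(t)-B(t_{i-1})=(1-\epsilon)a_i$. After $t_n$ we keep $B$ constant.

During the $i$th phase $p$ drops by at most $(1-\epsilon)a_i/w(\eta_i)$. Hence $p\geq\epsilon$ in all phases. In the $i$th phase $B$ is thus continuous and grows at rate at least $\epsilon\rho(\eta_i)$, so every $t_i$ is finite. Since $\rho(\eta_1)\geq\dots\geq\rho(\eta_n)$,
\begin{equation}\label{clock}
B(t)\geq(1-\epsilon)\min\{\epsilon\rho(\eta_i)t,\ a_i\}\qquad\text{for all $t$ and $i$}.
\end{equation}

Let $\nu$ be the shadow of this policy. We claim that its profit curve satisfies
\begin{equation}\label{claim}
\Pi(t)\geq(1-2\epsilon)B(t)-(\Lambda-1)\Pi_0(t)-2\Lambda\xi\lambda t.
\end{equation}
As $w(\eta_i)\geq a_i\geq2\bar c/\epsilon$, Lemma \ref{basic}(a) gives $V_{\eta_i}\geq(1-\epsilon)w(\eta_i)$ on $(0,O]$. By \eqref{first2}, the auxiliary profit in the first phase is at least $(1-\epsilon)B(t)-2\xi\lambda t$. Together with \eqref{shadow}, this proves \eqref{claim} for $t<t_1$.

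For $i\geq2$, by \eqref{rule} and Lemma \ref{basic}(a), the auxiliary profit earned in the $i$th phase up to time $t$ is at least
\[
(1-\epsilon)\big(B(t)-B(t_{i-1})\big)-3\bar c-\xi\lambda(t-t_{i-1}).
\]
The profit earned after $t_n$ is nonnegative, and the shadow loses at most $\bar c$ relative to the auxiliary system. So if $k\geq1$ phases have been completed by time $t$, then
\[
\Pi(t)\geq(1-\epsilon)B(t)-4k\bar c-2\xi\lambda t.
\]
Each completed phase adds at least $(1-\epsilon)5\bar c/\epsilon\geq4\bar c/\epsilon$ to $B$. Hence $4k\bar c\leq\epsilon B(t)$, and \eqref{claim} follows.

Finally, integrate \eqref{claim} against $\gamma e^{-\gamma t}dt$, and use \eqref{tol}, \eqref{clock} and
\[
\int_0^\infty\gamma e^{-\gamma t}\min\{bt,a\}dt=\frac b\gamma\big(1-e^{-\gamma a/b}\big)\geq\left(\frac1a+\frac\gamma b\right)^{-1}.\qedhere
\]
\end{proof}

The theorem is useful only at rates for which the system is worth many repairs. The remaining rates are covered by a lottery.

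\begin{lemma}\label{lottery}
Let $q>0$ and $L\geq c$. Suppose that a policy $\nu$ satisfies $J^\epsilon_\gamma(\nu)\geq0$ for all $\gamma\geq\delta$, and $J^\epsilon_\gamma(\nu)\geq w(\gamma)/q$ for those $\gamma\geq\delta$ with $w(\gamma)\geq L$. Then
\[
Q\leq(\Lambda+\epsilon)\big(q+5\log_2(2L/c)\big).
\]
\end{lemma}

\begin{proof}
For each integer $l\geq0$ with $2^lc\leq\min\{L,w(\delta)\}$, let $\nu_l$ be the policy of Lemma \ref{single} for the largest $\eta$ with $w(\eta)=2^lc$. There are at most $\log_2(2L/c)$ such $l$. If $2^lc\leq w(\gamma)<2^{l+1}c$, then $4J^\epsilon_\gamma(\nu_l)\geq w(\gamma)$. If $w(\gamma)<c$, then $U_\gamma=w(\gamma)$. Thus, for all $\gamma\geq\delta$,
\[
qJ^\epsilon_\gamma(\nu)+4\sum_lJ^\epsilon_\gamma(\nu_l)+U_\gamma\geq w(\gamma)\geq V_\gamma(O).
\]
The left side is a combination of expected profits with nonnegative weights that do not depend on $\gamma$. Their sum is at most the stated bound. Normalizing the weights gives the required lottery.
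\end{proof}

If $w(\delta)<L$, never repairing satisfies the hypothesis. This covers the cases below in which no phase is retained.

\section{The price of an unknown rate}

Put $w_j=2^j\bar c$, and let $j$ range over the positive integers with $w_j\leq w(\delta)$. Let $\gamma_j$ be the largest rate with $w(\gamma_j)=w_j$. To come within a factor $z$ of the optimum at rate $\gamma_j$, a policy has to earn about $w_j/z$ at an income of about $\rho(\gamma_j)/z$. The smallest rate $\eta\geq\delta$ that provides this income is
\[
\gamma_j(z)=\min\{\eta\geq\delta:\rho(\eta)\geq\rho(\gamma_j)/z\},\qquad z\geq1.
\]
Its rule uses a probability of about $w_j/(z\,w(\gamma_j(z)))$. Requiring that these probabilities add up to at most one leads to the index
\begin{equation}\label{index}
Z=\inf\{z\geq1:\Sigma(z)\leq z\},\qquad\text{where}\quad
\Sigma(z)=\sum_j\frac{w_j}{w(\gamma_j(z))}.
\end{equation}
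The function $\Sigma$ is nonincreasing and each of its terms is at most $1$. The index involves only solutions of \eqref{qvi}, the equation solved numerically in \cite{JS}.

\begin{theorem}\label{instance}
There is an absolute constant $A$ such that, for all $O$, $G$, $C$, $\lambda$, $F$ and $\delta$ as in section II,
\[
Z/266\leq Q\leq A\Lambda\big(Z+\log(\bar c/c)\big).
\]
\end{theorem}

\begin{proof}
For the upper bound take $z=2Z$, so that $\Sigma(z)\leq z$, and $\epsilon=1/5$. Apply Theorem \ref{schedule} with $\eta_j=\gamma_j(z)$ and $a_j=w_j/z$, retaining the indices with $a_j\geq25\bar c$. The rates $\eta_j$ are nonincreasing in $j$, as required.

Let $\gamma\geq\delta$ satisfy $w(\gamma)\geq L:=50z\bar c$, and choose $j$ with $w_j\leq w(\gamma)<2w_j$. This index is retained. Also $\gamma\leq\gamma_j$, so $\rho(\eta_j)\geq\gamma w_j/z$. Hence
\[
J^\epsilon_\gamma(\nu)\geq\frac25\left(\frac z{w_j}+\frac{5z}{w_j}\right)^{-1}\geq\frac{w(\gamma)}{30z}.
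\]
Lemma \ref{lottery} gives $Q\leq(\Lambda+\frac15)\big(60Z+5\log_2(200Z\bar c/c)\big)$, which has the stated form.

For the lower bound, let a policy satisfy $J_\gamma(\nu)\geq V_\gamma(O)/q$ for all $\gamma\geq\delta$. Put $b=4\bar c$, $\sigma_0=0$ and $\sigma_l=\inf\{t:\Pi(t)\geq lb\}$ for $l\geq1$. The curve $\Pi$ is right-continuous, has no upward jumps and satisfies $\Pi(0)\leq0$. Thus $\Pi(\sigma_l)=lb$ whenever $l\geq1$ and $\sigma_l<\infty$. We then call $(\sigma_{l-1},\sigma_l]$ a \emph{cell}. The cells are disjoint deterministic intervals, and $\Pi$ increases by at least $b$ on each.

Put $z=64q$. Call $j$ \emph{regular} if $w_j\geq32qb$ and $\gamma_j(z)>\delta$, and fix such a $j$. By Lemma \ref{basic}(a), $V_{\gamma_j}(O)\geq w_j/2$. Since $\int_0^\infty\gamma e^{-\gamma t}(1+\gamma t)dt=2$, formula \eqref{laplace} yields a time $t$ with
\[
\Pi(t)\geq\frac{w_j+\rho(\gamma_j)t}{4q}.
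\]
The interval $[0,t]$ contains the first $\lfloor\Pi(t)/b\rfloor\geq\Pi(t)/(2b)$ cells. Their number is at least $w_j/(8qb)$ and their mean length is at most $8qb/\rho(\gamma_j)$. So at least $w_j/(16qb)$ cells have length at most $16qb/\rho(\gamma_j)$. Call these cells \emph{$j$-short}.

Since $\gamma_j(z)>\delta$, continuity gives $\rho(\gamma_j(z))=\rho(\gamma_j)/(64q)$. Let $\theta$ be the drop of $p$ on a $j$-short cell. Lemma \ref{budget} with $\eta=\gamma_j(z)$ gives $b\leq w(\gamma_j(z))\theta+b/4+b/2$, that is,
\[
\theta\geq\frac{b}{4w(\gamma_j(z))}.
\]

Going through the regular $j$ in increasing order, select $n_j=\lfloor w_j/(32qb)\rfloor$ $j$-short cells that have not been selected before. This is possible because $\sum_{i\leq j}n_i\leq w_j/(16qb)$. We have $n_j\geq w_j/(64qb)$, and the drops of $p$ on distinct cells add up to at most $1$. Therefore
\[
\sum_{j\text{ regular}}\frac{w_j}{w(\gamma_j(z))}\leq256q.
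\]
There are at most $\log_2(128q)\leq8q$ indices with $w_j<32qb$. The indices with $\gamma_j(z)=\delta$ contribute at most $\sum_jw_j/w(\delta)\leq2$ to $\Sigma(z)$. Hence $\Sigma(266q)\leq\Sigma(64q)\leq266q$, and $Z\leq266q$.
\end{proof}

\paragraph*{Remark} Counting the terms of $\Sigma$ gives $Z\leq\max\{1,\log_2(w(\delta)/\bar c)\}$. Also $Z\leq\max\{2,g/\rho(\delta)\}$, because every $\gamma_j(z)$ equals $\delta$ once $z\geq g/\rho(\delta)$. So, for a given cost function, the price can be large only if the system is worth many repairs and yet its net income is a small part of the benefit rate $g$.

\medskip
We turn to the worst case. Fix $O$, $G$ and $C$, and let $Q^*(H)$ be the supremum of $Q$ over all $F$, $\lambda$ and $\delta$ with $\lambda/\delta\leq H$.

\begin{theorem}\label{worst}
For every $O$, $G$ and $C$ as in section II, as $H\to\infty$,
\[
(1-o(1))\frac{\log H}{\log\log H}\leq Q^*(H)\leq(\Lambda+o(1))\frac{\log H}{\log\log H}.
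\]
In particular, $Q^*(H)\sim\log H/\log\log H$ if $\Lambda=1$.
\end{theorem}

The lower bound rests on the next lemma, proved in the Appendix. Whatever the benefits and costs, the shocks can be chosen so that the owner faces a prescribed menu. Option $j$ is worth about $W_j$ in total and pays at a rate of order $\beta_j$, and no policy does substantially better than these options allow.

\begin{lemma}\label{menu}
Let $4\bar c^2/c\leq W_1<\dots<W_k$, let $\beta_1,\dots,\beta_k>0$ have sum at most $g/2$, and let $\xi>0$. There are $\lambda\leq g/c$ and a distribution $F$ with finite support in $(0,O)$ such that, for each $j$:
\begin{enumerate}
\item[(a)] $V_\gamma(O)\geq(1/W_j+2\gamma/\beta_j)^{-1}-\xi/\gamma$ for all $\gamma>0$;
\item[(b)] every policy satisfies \eqref{budgeteq} with $W=W_j+\bar c$ and $\beta=\xi+\sum_{i>j}\beta_i$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{worst}]
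For the upper bound let $H$ be large, and put
\[
\epsilon=\frac1{\log\log H},\quad M=\epsilon^3\log H,\quad n=1+\left\lceil\frac{\log H}{\log M}\right\rceil,\quad \eta_i=\delta M^{n-i}\quad(1\leq i\leq n).
\]
Given $\gamma\geq\delta$, let $\eta_i$ be the largest of these rates not exceeding $\gamma$. Then
\[
w(\eta_i)\geq w(\gamma)\qquad\text{and}\qquad\rho(\eta_i)\geq\rho(\gamma)/M.
\]
For $i>1$ the second inequality follows from $\gamma<M\eta_i$. For $i=1$ it follows from $\eta_1\geq\lambda$, which gives $\rho(\eta_1)\geq g/2\geq\rho(\gamma)/2$.

Apply Theorem \ref{schedule} with $a_i=w(\eta_i)/n$, retaining the indices with $a_i\geq5\bar c/\epsilon$. If $w(\gamma)\geq L:=5n\bar c/\epsilon$, the index chosen above is retained and
\[
J^\epsilon_\gamma(\nu)\geq\frac{(1-3\epsilon)\,w(\gamma)}{n+M/\epsilon}.
\]
Now $n\sim\log H/\log\log H$, while $M/\epsilon$ and $\log(2L/c)$ are $o(n)$. Lemma \ref{lottery} gives the upper bound.

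For the lower bound let $k$ be a large integer, and now put $m=\log k$ and $M=km^3$. Apply Lemma \ref{menu} with
\[
W_j=k^2m^j\bar c,\qquad\beta_j=gM^{-j},\qquad\xi=gM^{-k-1}.
\]
Set $\eta_j=\beta_j/(mW_j)$, $\delta=\eta_k$, $t_j=2m/\eta_j$ and $t_0=0$. By part (a),
\begin{equation}\label{bench}
V_{\eta_j}(O)\geq\left(\frac1{1+2/m}-\frac mM\right)W_j=(1-O(1/m))W_j.
\end{equation}

Take any policy and let $\theta_i=p(t_{i-1})-p(t_i)$, so that $\sum_i\theta_i\leq1$. We have
\[
\xi+\sum_{l>i}\beta_l\leq\frac{2\beta_i}M,\qquad\frac{2\beta_it_i}M=\frac{4W_i}{km},\qquad3\bar c\leq\frac{W_i}{km}.
\]
Fix $j$ and $t$. Use part (b) with index $i$ on $[t_{i-1},t_i]\cap[0,t]$ for each $i\leq j$, and with index $j$ on $[t_j,t]$ if $t>t_j$. This gives
\[
\Pi(t)\leq\sum_{i\leq j}W_i\Big(\theta_i+\frac5{km}\Big)+I_{\{t>t_j\}}\Big(W_j+3\bar c+\frac{2\beta_j}M(t-t_j)\Big).
\]
Since $e^{-\eta_jt_j}=k^{-2}$, formula \eqref{laplace} yields
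\[
\frac{J_{\eta_j}(\nu)}{W_j}\leq\sum_{i\leq j}m^{i-j}\Big(\theta_i+\frac5{km}\Big)+\frac2{k^2}.
\]
The sum of the right sides over $j=1,\dots,k$ is at most $\frac m{m-1}(1+\frac5m)+\frac2k$. So $J_{\eta_j}(\nu)\leq(1+O(1/m))W_j/k$ for some $j$. With \eqref{bench} we obtain $Q\geq(1-O(1/m))k$. Finally,
\[
\lambda/\delta\leq(\bar c/c)\,mk^2(km^4)^k=\exp\big((1+o(1))k\log k\big).
\]
For each fixed $\alpha\in(0,1)$ and all large $H$, we may therefore take $k=\lfloor\alpha\log H/\log\log H\rfloor$.
\end{proof}

\section{Illustrative example}

Take $O=1$, $\lambda=1$, $G(r)=r$, $C\equiv1$ and shock sizes uniform on $(0,1)$. Restoring the system after every shock then exactly breaks even. Below, $\asymp$ denotes equality up to absolute constant factors, and $0<\gamma\leq1$.

Consider the control limit policy $\nu_h$, which restores the system completely when its damage $y=1-r$ exceeds $h\in[0,1]$. At damage $y\leq h$, failures occur at rate $y$ and repairs at rate $1-h$, so the net profit rate is $h-y$. With $b=1/(1+\gamma)$, the discounted occupation measure $u$ of the damage during one cycle has an atom $b$ at $0$ and density $b^2e^{by}$ on $(0,h]$. A renewal argument gives
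\[
J_\gamma(\nu_h)=\frac{\int(h-y)\,u(dy)}{\int(\gamma+y)\,u(dy)}\asymp\frac h{\gamma+h^2}.
\]
For $h=\sqrt\gamma$ this is of order $\gamma^{-1/2}$.

No policy has a larger order of profit. Indeed, put $v=1+\gamma^{-1/2}$ and $f(r)=\max\{v-1,vr\}$ on $(0,1]$. Then $\M f=v-1\leq f$ and $\int_0^rf\leq(v-1)r+1/(2v)$, so
\[
\gamma f-\A f-G\geq\gamma(v-1)-1/(2v)\geq0.
\]
Thus $f$ is a $\gamma$-supersolution, $V_\gamma(1)=w(\gamma)\asymp\gamma^{-1/2}$ and $\rho(\gamma)\asymp1/w(\gamma)$.

As $\delta\to0$, the sum in \eqref{index} has $n\asymp\log(1/\delta)$ terms. Those with $\gamma_j(z)>\delta$ are of order $1/z$. The others are at least of that order and add up to at most $2$. Hence $Z\asymp\sqrt n$, and Theorem \ref{instance} gives
\[
Q\asymp\sqrt{\log(1/\delta)}.
\]

This can be compared with guessing $\kappa$ and keeping a fixed control limit. The policy $\nu_h$ earns a fraction of order $h\sqrt\gamma/(\gamma+h^2)$ of the optimum. The fraction is $O(h)$ at $\gamma=1$ and $O(\sqrt\delta/h)$ at $\gamma=\delta$. So every fixed limit loses a factor of order at least $\delta^{-1/4}$ for some $\kappa$. A limit drawn at random at time $0$ still loses a factor of order at least $\log(1/\delta)$, because
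\[
\int_\delta^1\frac{h\sqrt\gamma}{\gamma+h^2}\,\frac{d\gamma}\gamma\leq\pi\qquad\text{for every }h.
\]

\section{Summary and conclusions}

The paper measures the cost of not knowing the rate of shocks that destroy a monitored system outright. Profit beyond the income $\rho(\eta)$ must be paid for with probability of failure, and the usual intervention rules make this exchange almost without loss when the system is worth many repairs. Applying them with a declining discount rate, as part of a lottery, is optimal for every shock distribution up to a factor that depends only on the cost function. In the worst case the price has order $\log H/\log\log H$ for every benefit and cost function of the model. The leading constant is $1$ when $\Lambda=1$. For other costs, including the cost $r+\zeta^2+0.1$ in the example of \cite{JS}, we have determined the order but only bounded the constant between $1$ and $\Lambda$.

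\appendix
\section*{Appendix}

\paragraph*{Equation \eqref{qvi}.} Starting from $f_0=0$, iterate
\[
f_{n+1}(r)=\max\left\{\frac{G(r)+\lambda\int_{(0,r)}f_n(r-s)dF(s)}{\lambda+\gamma},\ \M f_n(r)\right\},\qquad r\in(0,O],
\]
with $f_{n+1}(0)=0$. The iterates increase and are bounded by $g/\gamma$. They are Borel, because the supremum over $y>r$ in $\M f_n$ is lower semicontinuous in $r$. Their limit $f$ solves \eqref{qvi} by monotone convergence. It is a $\gamma$-supersolution, so $V_\gamma\leq f$. Constructing the $\gamma$-rule from $f$ and integrating \eqref{rule} gives $V_\gamma\geq f-\xi(1+\lambda/\gamma)$ for every small $\xi$. Hence $V_\gamma=f$.

\begin{proof}[Proof of Lemma \ref{basic}]
(a) A complete repair gives $V_\gamma(r)\geq V_\gamma(O)-\bar c$. Taking shadows of policies started at $r$ gives $V_\gamma(O)\geq V_\gamma(r)-\bar c$.

(b) Let $\eta<\gamma$. Since $V_\eta\geq0$, it is a $\gamma$-supersolution, and so $w(\gamma)\leq w(\eta)$. Next let $f=V_\gamma+bI_{(0,O]}$ with $b=(\gamma-\eta)w(\gamma)/\eta$. On $(0,O]$ we have $f\geq\M f$, $\A f\leq\A V_\gamma$ and $\eta f\geq\gamma V_\gamma$. Thus $f$ is an $\eta$-supersolution, and $w(\eta)\leq w(\gamma)+b=\gamma w(\gamma)/\eta$. The two inequalities imply continuity.

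(c) The benefits earned before the first shock give $U_\gamma\geq g/(\lambda+\gamma)$, and $U_\gamma\leq w(\gamma)\leq g/\gamma$ is clear. Let $f(r)$ be the expected profit of never repairing from state $r$. Then $\gamma f-\A f=G$ and $0\leq f\leq U_\gamma$. If $U_\gamma\leq c$, then $\M f\leq0\leq f$. In that case $f$ is a $\gamma$-supersolution and $w(\gamma)\leq U_\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{menu}]
For $0\leq r<y\leq O$, let $D(r,y)$ be the least total cost of a finite sequence of interventions leading from $r$ to $y$, and let $D(r,r)=0$. Sequences with more than $\bar c/c$ steps are never needed. Hence the minimum is attained, and on $\{r<y\}$ the function $D$ is continuous with values in $[c,\bar c]$. Put $c_0=C(O,0)$ and $c_1=D(0,O)$.

\emph{The shocks.} Define
\[
\mu_i=\frac{\beta_i}{c_0},\qquad\phi_0=\frac{g-\sum_i\beta_i}{c_1},\qquad\lambda=\phi_0+\sum_i\mu_i,\qquad\phi_i=\frac{\lambda c_0}{W_i}\quad(1\leq i\leq k),
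\]
and $\phi_{k+1}=0$. Then
\begin{equation}\label{even}
g=\phi_0c_1+\sum_i\mu_ic_0.
\end{equation}
So $\lambda\leq g/c$, and also $\phi_0\geq g/(2\bar c)$. It follows that
\begin{equation}\label{large}
W_1\phi_0\geq2g\bar c/c\geq g+\lambda\bar c.
\end{equation}
In particular $\phi_0>\phi_1>\dots>\phi_k$.

Let $\xi'=\xi/(2\lambda)$. By continuity we can choose $O/4>s_0>s_1>\dots>s_k>0$ so that $G(O-s_0)\geq g-\xi/2$ and
\begin{align*}
|D(r,y)-c_1|&\leq\xi'\quad\text{if }r\leq s_0\text{ and }y\geq O-s_0,\\
|D(r,y)-c_0|&\leq\xi'\quad\text{if }O-2s_0\leq r<y.
\end{align*}
\emph{Small} shocks of size $s_i$ occur at rate $\mu_i$, for $1\leq i\leq k$. \emph{Large} shocks of size $O-s_i$ occur at rate $\phi_i-\phi_{i+1}$, for $0\leq i\leq k$. The total rate is $\lambda$, and this defines $F$. The failure rate at state $r$ is $\phi(r)=\lambda F([r,\infty))$. It is nonincreasing, with $\phi(O)=0$ and $\phi(O-s_i)=\phi_i$.

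\emph{Part (a).} Leave a shock of size $s_j$ unrepaired if it hits the system at state $O$. After any other shock that the system survives, restore it to $O$ at least cost. The living system then occupies only the states $O$ and $O-s_j$. By \eqref{even}, the benefit rate minus the expected cost rate is at least $\beta_j-\xi$ at $O$, and at least $-\xi$ at $O-s_j$. The expected discounted time $T$ spent at $O$ satisfies
\[
(\gamma+\mu_j)T=1+\mu_j\frac{\lambda-\phi_j}{\lambda+\gamma}T,
\qquad\text{so}\qquad
\frac1T=\gamma+\mu_j\frac{\gamma+\phi_j}{\lambda+\gamma}\leq2\gamma+\frac{\beta_j}{W_j}.
\]
The expected profit is at least $\beta_jT-\xi/\gamma$, which proves (a).

\emph{Part (b).} For $r\in(0,O]$ let
\[
\psi(r)=\inf_{r\leq y\leq O}\{D(r,y)+W_j\phi(y)/\lambda\},
\]
and let $\psi(r)=\bar c$ for $r\leq0$. This function is Borel, since the infimum over $y>r$ is upper semicontinuous. Taking $y=O$ and $y=r$ shows that $0\leq\psi\leq\bar c$ and $\lambda\psi\leq W_j\phi$ on $(0,O]$. Also $\psi(r)\leq C(r,\zeta)+\psi(r+\zeta)$ there.

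Put $f=W_j+\bar c-\psi$ on $(0,O]$ and $f(0)=0$. On $(0,O]$ we then have $f\geq\M f$, $W_j\leq f\leq W_j+\bar c$ and
\begin{equation}\label{gen}
\A f(r)=\lambda\psi(r)-W_j\phi(r)-\lambda\int_0^\infty\psi(r-s)dF(s).
\end{equation}
By Lemma \ref{budget}, it remains to show that $G+\A f\leq\xi+\sum_{i>j}\beta_i$.

If $r\leq O-s_0$, then \eqref{gen} and \eqref{large} give $(G+\A f)(r)\leq g+\lambda\bar c-W_j\phi_0\leq0$.

Let $r>O-s_0$. A large shock leads to a point $r'\leq s_0$, and we claim that $\psi(r')\geq c_1-\xi'$. This is clear if $r'\leq0$. Otherwise, a target $y>O-s_0$ has $D(r',y)\geq c_1-\xi'$, while a target $y\leq O-s_0$ has $W_j\phi(y)/\lambda\geq\bar c$ by \eqref{large}.

A small shock of size $s_i$ with $i\leq j$ leads to a point $r'\in(O-2s_0,O-s_i]$, and here $\psi(r')\geq c_0-\xi'$. Indeed, a target $y>r'$ has $D(r',y)\geq c_0-\xi'$, while $y=r'$ has $W_j\phi(y)/\lambda\geq c_0W_j/W_i\geq c_0$.

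Inserting these bounds in \eqref{gen}, and using $\lambda\psi\leq W_j\phi$ and \eqref{even}, we obtain
\[
(G+\A f)(r)\leq g-\phi_0c_1-\sum_{i\leq j}\mu_ic_0+\lambda\xi'\leq\xi+\sum_{i>j}\beta_i.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKK} S.~R. Balseiro, C.~Kroer, and R.~Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606, version of June 2023.

\bibitem{CSB} M.~M. \'Cirkovi\'c, A.~Sandberg, and N.~Bostrom. Anthropic shadow: observation selection effects and human extinction risks. \emph{Risk Analysis}, 30:1495--1506, 2010.

\bibitem{DMS} S.~J. DeCanio, C.~F. Manski, and A.~H. Sanstad. Minimax-regret climate policy with deep uncertainty in climate modeling and intergenerational discounting. NBER Working Paper 29716, 2022.

\bibitem{FS} E.~A. Feinberg and A.~Shwartz. Markov decision models with weighted discounted criteria. \emph{Mathematics of Operations Research}, 19:152--168, 1994.

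\bibitem{J} M.~Junca. An $(\underline s,\overline s,S)$ optimal maintenance policy for systems subject to shocks and progressive deterioration. arXiv:1409.5376, 2014.

\bibitem{JS} M.~Junca and M.~S\'anchez-Silva. Optimal maintenance policy for a compound Poisson shock model. \emph{IEEE Transactions on Reliability}, 62:66--72, 2013. arXiv:1208.1327.

\bibitem{Mo} P.~Moradi, J.~Arts, M.~Drent, and C.~Drent. Risk or replace: efficient asymptotics for data-driven maintenance. arXiv:2606.14706, 2026.

\bibitem{So} P.~D. Sozou. On hyperbolic discounting and uncertain hazard rates. \emph{Proceedings of the Royal Society of London B}, 265:2015--2020, 1998.

\bibitem{V} P.~Verleijsdonk, C.~Drent, S.~Kapodistria, and W.~van Jaarsveld. Maintenance optimization for asset networks with unknown degradation parameters. arXiv:2410.18246, 2024.

\bibitem{W} M.~L. Weitzman. Why the far-distant future should be discounted at its lowest possible rate. \emph{Journal of Environmental Economics and Management}, 36:201--208, 1998.

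\bibitem{Y} M.~E. Yaari. Uncertain lifetime, life insurance, and the theory of the consumer. \emph{Review of Economic Studies}, 32:137--150, 1965.

\end{thebibliography}

\end{document}
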